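\documentclass[review]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Orb}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\summ}{\operatorname{sum}}
\newcommand{\mean}{\operatorname{mean}}
\renewcommand{\top}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}
\title{Extremal Matrices for Volume-Sampled CUR Approximation: The Worst-Case Expected Error for Prescribed Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
De Hoog and Hegland bounded the expected squared Frobenius error of a CUR approximation, formed from a volume-sampled $r\times k$ submatrix and its pseudoinverse, in terms of the singular values of the matrix. We determine the best possible bound of this kind. For real $m\times n$ matrices of rank greater than $k$, and $k\le r<m$, we compute the supremum of the expected error for every prescribed list of singular values, and we construct matrices that approach it. The known bound can be written in terms of the sum of a random set of $r-k+1$ squared singular values. The sharp bound replaces this sum by the maximum, and it is strictly smaller unless $r=k$ or the rank is $k+1$. Replacing the sum by the minimum gives the infimum over matrices with no vanishing $k\times k$ minor. As a consequence, for $m,n>2k$ we find the worst-case error factor relative to any target rank $\ell\le k$, up to an absolute constant. When $\ell$ is fixed and $r$ lies midway between $k$ and $m$, this factor has order $\sqrt{k}$, whereas earlier bounds give order $k$.
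\end{abstract}

\begin{keyword}
CUR decomposition \sep volume sampling \sep oversampling \sep lower bounds \sep elementary symmetric polynomials
\end{keyword}
\end{frontmatter}

\tableofcontents

\section{Introduction}

\subsection{Oversampled CUR Approximation and the Interpolation Bound}

A CUR approximation represents a large matrix by a few of its own columns and rows \cite{GTZ,EKN}. Given $M\in\R^{m\times n}$, a set $J$ of $k$ columns and a set $I$ of $r\ge k$ rows, one forms
\[
\mathsf{CUR}=M_{:,J}\,M_{I,J}^{+}\,M_{I,:}.
\]
The extra $r-k$ rows replace interpolation by a least squares fit, which is a common way to improve accuracy and stability \cite{PN}.

De Hoog and Hegland \cite{dHH} measure this improvement under \emph{volume sampling}, in which $(I,J)$ has probability proportional to $\det(M_{I,J}^\top M_{I,J})$. Write
\[
\Err(M)=\E\,\|M-\mathsf{CUR}\|_F^2 .
\]
We assume that $1\le k\le r<m$ and that $M$ has rank $\rho>k$. Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the eigenvalues of $MM^\top$, that is, the squared singular values padded with zeros. Let $e_j$ be their $j$-th elementary symmetric polynomial, and put
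\begin{equation}\label{eq:par}
x=\frac{e_{k+1}}{e_k},\qquad s=r-k+1,\qquad \theta=\frac{m-r}{m-k},\qquad \beta=\frac{m-k}{s}\ge1 .
\end{equation}
The \emph{interpolation bound} \cite[Theorem~4]{dHH} states that
\begin{equation}\label{eq:dHH}
\Err(M)\le (k+1)(1+k\theta)\,x .
\end{equation}
The right-hand side depends on $M$ only through $\lambda$. This paper finds the smallest function of $\lambda$ that can take its place.

\subsection{A Random Set of Singular Values}

The answer involves a sampling experiment on the spectrum alone. Draw a $k$-element set $L\subset[m]=\{1,\dots,m\}$ with probability $e_k^{-1}\prod_{i\in L}\lambda_i$. Then draw an $s$-element set $T$ uniformly from the complement of $L$. For a function $f$ of the $s$ numbers $\lambda_T=(\lambda_i)_{i\in T}$, define
\begin{equation}\label{eq:Psi}
\Psi_f=(k+1)\,x+k\theta\beta\;\E f(\lambda_T).
\end{equation}
Among the $m\times n$ matrices with the given $\lambda$, four choices of $f$ have the following meanings.
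\begin{center}
\begin{tabular}{ll}
\hline
$\Psi_{\summ}$ & the right-hand side of \eqref{eq:dHH}\\
$\Psi_{\max}$ & the supremum of $\Err(M)$\\
$\Psi_{\mean}$ & the average of $\Err(M)$ over Haar-distributed left singular vectors\\
$\Psi_{\min}$ & the infimum of $\Err(M)$ when no $k\times k$ minor vanishes\\
\hline
\end{tabular}
\end{center}
The second line is our main result. Without oversampling, $T$ is a single index and the four values coincide. With oversampling, the singular vectors matter.

The worst case is approached by small rotations of a diagonal matrix, with angles of widely different sizes. Their excess error comes from rare, nearly singular samples. Our lower bounds therefore concern the expectation under volume sampling, which is the quantity in \eqref{eq:dHH}. They make no claim about a typical sample or about the best choice of $(I,J)$.

\subsection{Earlier Work and Recent Results}

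The two ends of the range of $r$ are well understood. For $r=m$ the approximation is an orthogonal projection, and its expected error is exactly $(k+1)x$ \cite{DRVW}. Guruswami and Sinop \cite{GS} compared $x$ with the error of a best approximation $M_\ell$ of rank $\ell\le k$, proving
\begin{equation}\label{eq:GS}
x\le \frac{\|M-M_\ell\|_F^2}{k+1-\ell}.
\end{equation}
Estimates of $x$ for decaying spectra appear in \cite{DKM}. For $r=k$, the factor $(k+1)^2$ is due to Zamarashkin and Osinsky \cite{ZO}; see also \cite{CK}.

For $k<r<m$, the closest work besides \cite{dHH} concerns least squares with fixed columns. Derezi\'nski and Warmuth \cite{DW} had found the expected loss for $r=k$. Derezi\'nski, Warmuth and Hsu \cite{DWH} used a nearly degenerate design to show that the loss factor can be $1+\theta$ or more in the limit. Our examples are also obtained by a degenerating limit. Recently Rhee, Byun and Seo \cite{RBS} showed that $1+k\theta$ is the sharp factor for a single right-hand side. They also classified the cases of equality and gave an obstruction for several right-hand sides. A single right-hand side has a residual of rank at most one, which corresponds to $\rho=k+1$ here. We treat every rank and every spectrum, with the columns sampled as well as the rows.

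Epperly and Webber \cite{EW} obtained sharp bounds for sketches drawn independently of the data. Their formula for random orthonormal sketches resembles $\Psi_{\mean}$, which we include for comparison.

\subsection{Contributions and Outline}

\textbf{Exact Local Error.} Section~2 expresses the errors in the omitted rows through Rayleigh quotients of $MM^\top$ on a subspace of dimension $s$. It then bounds these quotients by determinants that can be averaged exactly.

\textbf{Sharp Global Bounds.} Theorems~\ref{thm:bounds} and~\ref{thm:sharp} identify $\Psi_{\max}$ and $\Psi_{\min}$ as in the table. It follows that \eqref{eq:dHH} is sharp for a given spectrum exactly when $r=k$ or $\rho=k+1$. It also follows that no moment of $\|M-\mathsf{CUR}\|_F$ beyond the second can be bounded in terms of the spectrum.

\textbf{A Square-Root Law.} Let $0\le\ell\le k$ and $q=k+1-\ell$. Theorem~\ref{thm:sqrt} gives
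\[
\Err(M)\le\frac{k+1+k\theta\bigl(\ell+\min\{q,\sqrt{q\beta}\}\bigr)}{q}\,\|M-M_\ell\|_F^2,
\]
and shows that this is optimal within a factor $24$ when $\min(m,n)\ge k+q$. Combining \eqref{eq:dHH} with \eqref{eq:GS} gives $q$ in place of the minimum.

Section~3 contains these global results. It closes with the worst-case order for geometric and algebraic decay, and with a sharp bound for least squares with several right-hand sides.

\section{Local error analysis}

In this section $C\in\R^{m\times k}$ and $M\in\R^{m\times n}$ are arbitrary. In Section~3 we take $C=M_{:,J}$. We write $C_K$ for the rows of $C$ indexed by $K$, $\delta_i$ for the $i$-th coordinate vector, and $\Sub_j(m)$ for the family of $j$-element subsets of $[m]$. Section~2.1 computes the effect of deleting a row, and Section~2.2 estimates the result.

\subsection{An identity for deleted rows}

Put $g(K)=\det(C_K^\top C_K)$. If $g(K)>0$, let $P_K$ be the orthogonal projector of $\R^m$ onto
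\[
N_K=\{y\in\R^m:\ C^\top y=0,\ y_i=0\text{ for }i\notin K\}.
\]
Thus $P_K$ is $\Id-C_KC_K^+$ padded with zeros, and it has rank $|K|-k$. For $i\in K$ define
\[
h_i=1-\|P_K\delta_i\|^2,\qquad v_i=\frac{P_K\delta_i}{\|P_K\delta_i\|},
\]
with $v_i=0$ if $h_i=1$. The $h_i$ are the leverage scores of $C_K$. They lie in $[0,1]$ and sum to $k$. Finally, set
\begin{equation}\label{eq:D}
D_K=\sum_{i\in K}h_i\,\|M^\top v_i\|^2 .
\end{equation}

\begin{proposition}[Deleting a row]\label{prop:delete}
For $g(I)>0$, let $F^I=M-CC_I^+M_I$. If $g(K)>0$, then
\[
\sum_{\substack{i\in K\\ g(K\setminus i)>0}} g(K\setminus i)\,\bigl\|F^{K\setminus i}_{i,:}\bigr\|^2
=g(K)\bigl(\|P_KM\|_F^2+D_K\bigr).
\]
\end{proposition}

\begin{proof}
The matrix determinant lemma gives $g(K\setminus i)=(1-h_i)g(K)$. Suppose that $h_i<1$ and put $I=K\setminus i$. On the rows in $K$, the matrix $F^I$ agrees with $P_IM+\delta_iF^I_{i,:}$. Since $N_I\subset N_K$, we have $P_IP_K\delta_i=P_I\delta_i=0$, so $P_Iv_i=0$. Using $v_i\in N_K$, we obtain
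\[
v_i^\top M=v_i^\top F^I=(v_i^\top\delta_i)\,F^I_{i,:}=\sqrt{1-h_i}\;F^I_{i,:}.
\]
The left-hand side of the claimed identity is therefore $g(K)\sum_{i\in K}\|M^\top v_i\|^2$. Split each term with the weights $h_i$ and $1-h_i$, and note that
\[
\sum_{i\in K}(1-h_i)\|M^\top v_i\|^2=\sum_{i\in K}\|M^\top P_K\delta_i\|^2=\|P_KM\|_F^2 .
\]
\end{proof}

The estimate $\|M^\top v_i\|\le\|P_KM\|_F$ leads back to \eqref{eq:dHH}. It charges a single direction of $N_K$ with the contribution of the whole subspace, and this is the only loss in \eqref{eq:dHH}.

\subsection{Rayleigh quotients and minors}

Write $MM^\top=U\operatorname{diag}(\lambda)U^\top$ with $U$ orthogonal. Put $\Delta_j=\lambda_j-\lambda_{j+1}\ge0$, where $\lambda_{m+1}=0$. For every nonempty $T\subset[m]$,
\begin{equation}\label{eq:layers}
\max(\lambda_T)=\sum_{j=1}^m\Delta_j\mathbf 1_{T\cap[j]\ne\emptyset},\qquad
\min(\lambda_T)=\sum_{j=1}^m\Delta_j\mathbf 1_{T\subset[j]} .
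\end{equation}

\begin{proposition}[Rayleigh quotients on a subspace]\label{prop:rayleigh}
Let $P$ be an orthogonal projector of rank $s\ge1$ in $\R^m$. For $T\in\Sub_s(m)$ put $\omega_P(T)=\det(U_{:,T}^\top PU_{:,T})$. Every unit vector $v$ in the range of $P$ satisfies
\begin{equation}\label{eq:rayleigh}
\sum_T\omega_P(T)\min(\lambda_T)\le\|M^\top v\|^2\le\sum_T\omega_P(T)\max(\lambda_T).
\end{equation}
Moreover, $\|PM\|_F^2=\sum_T\omega_P(T)\summ(\lambda_T)$.
\end{proposition}

\begin{proof}
Write $U^\top PU=WW^\top$, where $W\in\R^{m\times s}$ has orthonormal columns. Then $\omega_P(T)=\det(W_T)^2$, and $U^\top v=Wa$ for a unit vector $a$. For $H\subset[m]$ put $G_H=W_H^\top W_H$. We have $G_H+G_{H^c}=\Id$, and the Cauchy--Binet formula gives
\[
\det G_H=\sum_{T\subset H}\omega_P(T),\qquad \sum_T\omega_P(T)=1 .
\]
The eigenvalues of $G_H$ lie in $[0,1]$, so the smallest is at least $\det G_H$. Applying this to both $H$ and $H^c$ yields
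\[
\sum_{T\subset H}\omega_P(T)\le a^\top G_Ha\le1-\det G_{H^c}=\sum_{T\cap H\ne\emptyset}\omega_P(T).
\]
Since $\|M^\top v\|^2=\sum_j\Delta_j\,a^\top G_{[j]}a$, the inequalities \eqref{eq:rayleigh} follow from \eqref{eq:layers}.

For the last assertion, use $\|PM\|_F^2=\sum_i\lambda_i\|W_{i,:}\|^2$ and
\[
\|W_{i,:}\|^2=1-\det(\Id-G_{\{i\}})=\sum_{T\ni i}\omega_P(T).
\]
\end{proof}

Both bounds in \eqref{eq:rayleigh} are linear in the $s$-th compound matrix of $P$. This allows us to average them over the sample.

\medskip
\noindent\textbf{Relation to known results.} Proposition~\ref{prop:delete} is a form of the classical leave-one-out formula of regression. For one right-hand side, the same weighted sum occurs in \cite[Section~3.2]{RBS}. The weights $\omega_P$ form a determinantal probability measure, and the inequalities for $a^\top G_Ha$ are an elementary case of Lyons's stochastic domination theorem for nested subspaces \cite{Lyons}.

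\section{Main results for prescribed singular values}

We return to the assumptions $1\le k\le r<m$ and $k<\rho\le\min(m,n)$, and to the notation \eqref{eq:par}. We first average the local identities. We then construct the extremal matrices and estimate the size of their error.

\subsection{Volume sampling and an exact error formula}

\begin{definition}[Matrices with a given spectrum]
Let $\Orb(\lambda)$ be the set of $M\in\R^{m\times n}$ for which $MM^\top$ has eigenvalues $\lambda$. Let $\Sigma\in\Orb(\lambda)$ be the diagonal matrix with entries $\sigma_i=\sqrt{\lambda_i}$. A matrix is \emph{generic} if none of its $k\times k$ minors vanishes.
\end{definition}

For $k\le t\le m$, volume sampling with $t$ rows gives $(K,J)\in\Sub_t(m)\times\Sub_k(n)$ the probability
\[
p_t(K,J)=\zeta_t^{-1}\det(M_{K,J}^\top M_{K,J}),\qquad \zeta_t=\binom{m-k}{t-k}e_k .
\]
The value of $\zeta_t$ follows from Cauchy--Binet \cite[Theorem~1]{dHH}. We write $\E_t$ for the corresponding expectation. The objects $g$, $P_K$ and $D_K$ now refer to $C=M_{:,J}$.

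The random set $T$ of Section~1.2 has distribution
\[
\pi(T)=\frac{e_k(\lambda_{T^c})}{\binom{m-k}{s}\,e_k},\qquad T\in\Sub_s(m).
\]
Counting monomials gives $\E\sum_{i\notin L}\lambda_i=(k+1)x$. Each index outside $L$ enters $T$ with probability $1/\beta$, so
\begin{equation}\label{eq:sum}
\beta\,\E\summ(\lambda_T)=\E\sum_{i\notin L}\lambda_i=(k+1)x .
\end{equation}
In particular, $\Psi_{\summ}$ is the right-hand side of \eqref{eq:dHH}.

The next result explains why $\pi$ appears, whatever the singular vectors are.

\begin{proposition}[Averaged minors]\label{prop:average}
For $M\in\Orb(\lambda)$ and $T\in\Sub_s(m)$,
\[
\E_{r+1}\,\omega_{P_K}(T)=\pi(T).
\]
\end{proposition}

\begin{proof}
Put $Y=U_{:,T}$ and $X=[\,C\ \ Y\,]\in\R^{m\times(r+1)}$. If $|K|=r+1$ and $g(K)>0$, a Schur complement in $X_K^\top X_K$ gives
\[
\det(X_K)^2=g(K)\det(Y^\top P_KY)=g(K)\,\omega_{P_K}(T).
\]
If $g(K)=0$, then $\det X_K=0$. Summing over $K$ and using $Y^\top Y=\Id$, we get
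\begin{equation}\label{eq:fixedC}
\sum_{K:\,g(K)>0} g(K)\,\omega_{P_K}(T)=\det(X^\top X)=\det\bigl(C^\top(\Id-YY^\top)C\bigr).
\end{equation}
As $J$ varies, the last expression runs through the principal $k\times k$ minors of $M^\top(\Id-YY^\top)M$. Apart from zeros, this matrix has the eigenvalues $\lambda_{T^c}$. The minors therefore sum to $e_k(\lambda_{T^c})$. Divide by $\zeta_{r+1}$.
\end{proof}

\begin{proposition}[Exact expected error]\label{prop:exact}
For $M\in\Orb(\lambda)$,
\[
\Err(M)=(k+1)x+\theta\beta\;\E_{r+1}D_K .
\]
\end{proposition}

\begin{proof}
Propositions~\ref{prop:rayleigh} and~\ref{prop:average} and equation \eqref{eq:sum}, applied with $t$ in place of $r+1$, give
\begin{equation}\label{eq:inside}
\E_t\|P_KM\|_F^2=\frac{t-k}{m-k}\,(k+1)x
\end{equation}
for $k<t\le m$. Both sides vanish for $t=k$. (This recovers \cite[Theorem~2]{dHH}.)

On the rows in $I$, the error $M-\mathsf{CUR}$ agrees with $P_IM$. By \eqref{eq:inside}, these rows contribute $(1-\theta)(k+1)x$ to $\Err(M)$.

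For the rows $i\notin I$, group the pairs $(I,i)$ according to $K=I\cup\{i\}$. By Proposition~\ref{prop:delete}, they contribute
\[
\frac{\zeta_{r+1}}{\zeta_r}\,\E_{r+1}\bigl(\|P_KM\|_F^2+D_K\bigr).
\]
Here $\zeta_{r+1}/\zeta_r=(m-r)/s=\theta\beta$, so by \eqref{eq:inside} the first term equals $\theta(k+1)x$. Add the two contributions.
\end{proof}

\begin{theorem}[Two-sided bounds]\label{thm:bounds}
Every $M\in\Orb(\lambda)$ satisfies
\[
\Err(M)\le\Psi_{\max}=(k+1)\frac{e_{k+1}}{e_k}
+\frac{k}{\binom{m-k}{r-k}e_k}\sum_{T\in\Sub_{r-k+1}(m)}e_k(\lambda_{T^c})\max_{i\in T}\lambda_i .
\]
If $M$ is generic, then also $\Err(M)\ge\Psi_{\min}$.
\end{theorem}

\begin{proof}
For $|K|=r+1$ the projector $P_K$ has rank $s$. Each $v_i$ in \eqref{eq:D} is zero or a unit vector in its range, and $\sum_i h_i=k$. Hence \eqref{eq:rayleigh} gives
\[
D_K\le k\sum_T\omega_{P_K}(T)\max(\lambda_T).
\]
By Proposition~\ref{prop:average}, $\E_{r+1}D_K\le k\,\E\max(\lambda_T)$. Now apply Proposition~\ref{prop:exact}.

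If $M$ is generic, then $g(K\setminus i)>0$ for every $i\in K$, so every $v_i$ is a unit vector. The lower inequality in \eqref{eq:rayleigh} then applies in the same way.
\end{proof}

\begin{proposition}[Random singular vectors]\label{prop:haar}
Let $M_0\in\Orb(\lambda)$ and let $Q$ be a Haar-distributed orthogonal $m\times m$ matrix. The average of $\Err(QM_0)$ is $\Psi_{\mean}=(k+1)(1+k\theta/s)\,x$.
\end{proposition}

\begin{proof}
Put $M=QM_0$, fix a set $J$ of independent columns, and condition on $C=M_{:,J}$. This determines $g(K)$, $P_K$, $h_i$ and $v_i$. Almost surely $C$ is generic, so the $v_i$ are unit vectors. The conditional law of $M$ is invariant under orthogonal maps that fix the columns of $C$. The conditional mean of $\|M^\top v\|^2$ is therefore the same for all unit vectors $v$ with $C^\top v=0$. Hence the conditional mean of $D_K$ is $k/s$ times that of $\|P_KM\|_F^2$. The claim follows from \eqref{eq:inside} and Proposition~\ref{prop:exact}.
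\end{proof}

\subsection{Extremal matrices}

To approach $\Psi_{\max}$, the vectors $v_i$ that carry weight in \eqref{eq:D} must all point in the worst direction of $N_K$. A single matrix has to achieve this for all likely pairs $(K,J)$ at once.

For small $\varepsilon>0$, let $\Omega\in\R^{m\times m}$ be the skew-symmetric matrix with
\[
\Omega_{ij}=\operatorname{sign}(i-j)\,\varepsilon^{a_{ij}}\qquad(i\ne j).
\]
We use two choices of exponents:
\[
\text{(A)}\quad a_{ij}=2m+i+j,\qquad\qquad \text{(B)}\quad a_{ij}=4m+2-i-j .
\]
In both cases $2m+3\le a_{ij}\le4m-1$. The orthogonal matrix $\exp(\Omega)$ thus equals $\Id+\Omega+O(\varepsilon^{4m})$, and the remainder is negligible compared with every off-diagonal entry of $\Omega$.

\begin{theorem}[Sharpness for every spectrum]\label{thm:sharp}
Let $M_\varepsilon=\exp(\Omega)\Sigma$. As $\varepsilon\to0$, the error $\Err(M_\varepsilon)$ tends to $\Psi_{\max}$ in case (A) and to $\Psi_{\min}$ in case (B). Moreover,
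\[
\sup_{M\in\Orb(\lambda)}\Err(M)=\sup_{\substack{M\in\Orb(\lambda)\\ M\text{ generic}}}\Err(M)=\Psi_{\max},
\qquad
\inf_{\substack{M\in\Orb(\lambda)\\ M\text{ generic}}}\Err(M)=\Psi_{\min}.
\]
If $m=n$ and the nonzero $\lambda_i$ are distinct, the supremum over the symmetric positive semi-definite matrices in $\Orb(\lambda)$ is also $\Psi_{\max}$.
\end{theorem}

\begin{proof}
We prove the two limits for any family $M=M(\varepsilon)\in\Orb(\lambda)$ such that
\begin{equation}\label{eq:graded}
M=\Sigma+O(\varepsilon^{2m+3}),\qquad
M_{ij}=c_{ij}\varepsilon^{a_{ij}}+O(\varepsilon^{4m})\quad(j\le\rho,\ i\ne j),
\end{equation}
with constants $c_{ij}\ne0$. The family $M_\varepsilon$ has this form, with $c_{ij}=\pm\sigma_j$.

\emph{The limiting distribution.} The constant $\zeta_{r+1}$ does not depend on $\varepsilon$. Hence $p_{r+1}(K,J)$ tends to $\zeta_{r+1}^{-1}\prod_{j\in J}\lambda_j$ if $J\subset K\cap[\rho]$, and to zero otherwise. Pairs of the second kind can be ignored in $\E_{r+1}D_K$, because $0\le D_K\le k\lambda_1$. In the limit, $(J,K\setminus J)$ has the same distribution as $(L,T)$.

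\emph{The limiting directions.} Fix $J\subset K\cap[\rho]$ and put $T=K\setminus J$. For small $\varepsilon$ the matrix $M_{J,J}$ is invertible. By \eqref{eq:graded}, the matrix $Z=M_{T,J}M_{J,J}^{-1}$ has entries
\[
Z_{ij}=\frac{c_{ij}}{\sigma_j}\,\varepsilon^{a_{ij}}+O(\varepsilon^{4m})\qquad(i\in T,\ j\in J).
\]
Let $i_*$ be the smallest element of $T$ in case (A), and the largest in case (B). Every column of $Z$ is nonzero, and its other entries are of smaller order than the entry in row $i_*$.

Order the coordinates in $K$ as $(J,T)$. A vector $y$ supported on $K$ lies in $N_K$ exactly when $y_J=-Z^\top y_T$. For $j\in J$ it follows that
\[
P_K\delta_j=-\begin{bmatrix}-Z^\top\\ \Id\end{bmatrix}(\Id+ZZ^\top)^{-1}Z_{:,j}.
\]
This vector is nonzero, and $Z\to0$. Therefore $h_j\to1$ and $v_j\to\pm\delta_{i_*}$ for each $j\in J$. The leverage scores sum to $k$, so $h_i\to0$ for $i\in T$. We conclude that
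\[
D_K\to k\,\|\Sigma^\top\delta_{i_*}\|^2=k\lambda_{i_*}.
\]
This is $k\max(\lambda_T)$ in case (A) and $k\min(\lambda_T)$ in case (B). Proposition~\ref{prop:exact} gives the two limits.

\emph{Generic examples.} Each $k\times k$ minor of $Q\Sigma V^\top$ is a real analytic function on the connected manifold $SO(m)\times SO(n)$. It is nonzero at a suitable pair of signed permutation matrices, so its zero set is nowhere dense. We can therefore move $(\exp(\Omega),\Id)$ by $O(\varepsilon^{4m})$ to obtain a generic matrix that still satisfies \eqref{eq:graded}. With Theorem~\ref{thm:bounds}, this proves the formulas for the supremum and the infimum.

\emph{Symmetric examples.} For $m=n$, the matrix $\exp(\Omega)\Sigma\exp(-\Omega)$ is symmetric positive semi-definite. Its off-diagonal entries are $(\sigma_j-\sigma_i)\Omega_{ij}+O(\varepsilon^{4m})$. It satisfies \eqref{eq:graded} when the nonzero singular values are distinct.
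\end{proof}

\begin{corollary}[When the interpolation bound is sharp]\label{cor:equality}
The supremum of $\Err$ over $\Orb(\lambda)$ equals the right-hand side of \eqref{eq:dHH} if and only if $r=k$ or $\rho=k+1$.
\end{corollary}

\begin{proof}
We have $\Psi_{\max}=\Psi_{\summ}$ exactly when $|T\cap[\rho]|\le1$ almost surely. This holds if $s=1$. It also holds if $\rho=k+1$, because $T$ avoids $L\subset[\rho]$. In all other cases, the event that $L=[k]$ and $\{k+1,k+2\}\subset T$ has positive probability.
\end{proof}

\noindent\textbf{Remark (Symmetric matrices).} A remark after Theorem~4 of \cite{dHH} asserts equality in \eqref{eq:dHH} for positive definite $M$. For the distribution $p_r$ with $k<r<m$, Corollary~\ref{cor:equality} shows that the inequality is strict for every such matrix, since $\rho=m\ge k+2$. Our symmetric examples also refer to $p_r$. We do not consider Nystr\"om sampling with $I=J$.

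\begin{corollary}[Higher moments]\label{cor:moments}
For every $p>2$,
\[
\sup_{M\in\Orb(\lambda)}\E\,\|M-\mathsf{CUR}\|_F^{p}=\infty .
\]
\end{corollary}

\begin{proof}
Take $M_\varepsilon$ in case (A). If $J\subset I\cap[\rho]$, then $\Sigma_{I,J}$ has full column rank, and the squared error tends to its value $\sum_{i\notin J}\lambda_i$ at $\Sigma$. By \eqref{eq:sum}, these pairs contribute $(k+1)x+o(1)$ to $\Err(M_\varepsilon)$. The remaining pairs have total probability $o(1)$, and their contribution tends to $\Psi_{\max}-(k+1)x>0$. H\"older's inequality forces the $p$-th moment to diverge.
\end{proof}

\subsection{The size of the worst-case error}

The formula for $\Psi_{\max}$ is a sum over subsets. The next result replaces it, within a constant factor, by the value of a linear programme:
\[
\Phi=\max\Bigl\{\sum_{i=1}^m\lambda_iz_i:\ \ 0\le z_i\le1,\ \ \lambda_iz_i\le x,\ \ \sum_{i=1}^mz_i\le\beta\Bigr\}.
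\]

\begin{proposition}[Explicit estimate]\label{prop:Phi}
We have
\[
(k+1)x+\tfrac14k\theta\,\Phi\le\Psi_{\max}\le(k+1)x+k\theta\,\Phi .
\]
\end{proposition}

\begin{proof}
Put $w_i=\min\{1,x/\lambda_i\}$, with $w_i=1$ if $\lambda_i=0$, and let $\bar w_j=w_1+\dots+w_j$. We have $\sum_i\lambda_iz_i=\sum_j\Delta_j(z_1+\dots+z_j)$. Filling the $z_i$ in order maximises all these partial sums at once, so
\begin{equation}\label{eq:greedy}
\Phi=\sum_j\Delta_j\min\{\beta,\bar w_j\}.
\end{equation}

We use Newton's inequality in the weak form $e_{j-1}e_{j+1}\le e_j^2$, valid for any nonnegative variables, with $e_{-1}=0$. Let a prime denote omission of $\lambda_i$, and put $u_i=\PP(i\notin L)=e_k'/e_k$. This is positive because $\rho>k$. From $\lambda_ie_k'\le e_{k+1}$ we get $u_i\le w_i$. Newton's inequality gives
\[
x=\frac{e_{k+1}'+\lambda_ie_k'}{e_k'+\lambda_ie_{k-1}'}\le\frac{e_k'}{e_{k-1}'},
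\qquad\text{so}\qquad
\frac1{u_i}=1+\lambda_i\frac{e_{k-1}'}{e_k'}\le1+\frac{\lambda_i}{x}\le\frac2{w_i}.
\]

Next let a double prime denote omission of $\lambda_i$ and $\lambda_l$, where $i\ne l$. Expanding $e_k=e_k''+(\lambda_i+\lambda_l)e_{k-1}''+\lambda_i\lambda_le_{k-2}''$ and using Newton's inequality again, we find
\[
e_k''\,e_k\le(e_k''+\lambda_ie_{k-1}'')(e_k''+\lambda_le_{k-1}'').
\]
This says that $\PP(i,l\notin L)\le u_iu_l$. Two given indices outside $L$ both enter $T$ with probability at most $\beta^{-2}$. Hence
\[
\PP(i\in T)=u_i/\beta,\qquad \PP(i,l\in T)\le\PP(i\in T)\,\PP(l\in T).
\]

Let $X_j=|T\cap[j]|$ and $y=\E X_j$. We have shown that $\bar w_j/2\le\beta y\le\bar w_j$ and $\E X_j^2\le y+y^2$. The Cauchy--Schwarz and Markov inequalities give
\[
\tfrac12\min\{1,y\}\le\frac{y}{1+y}\le\PP(X_j>0)\le\min\{1,y\}.
\]
Thus $\beta\,\PP(X_j>0)$ lies between $\frac14\min\{\beta,\bar w_j\}$ and $\min\{\beta,\bar w_j\}$. Multiply by $\Delta_j$ and sum. By \eqref{eq:layers} and \eqref{eq:greedy}, we obtain $\Phi/4\le\beta\,\E\max(\lambda_T)\le\Phi$.
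\end{proof}

We now maximise over the spectrum as well, allowing more columns than the target rank.

\begin{theorem}[Square-root law]\label{thm:sqrt}
Let $0\le\ell\le k$, and put
\[
q=k+1-\ell,\qquad \mu=\min\{q,\sqrt{q\beta}\},\qquad
\Gamma=\frac{k+1+k\theta(\ell+\mu)}{q}.
\]
Every $M\in\R^{m\times n}$ of rank greater than $k$ satisfies $\Err(M)\le\Gamma\,\|M-M_\ell\|_F^2$. If $\min(m,n)\ge k+q$, then
\[
\sup_{\operatorname{rank}M>k}\frac{\Err(M)}{\|M-M_\ell\|_F^2}\ge\frac{\Gamma}{24}.
\]
\end{theorem}

\begin{proof}
Put $\tau=\|M-M_\ell\|_F^2=\sum_{i>\ell}\lambda_i$. Every monomial of $e_{k+1}$ contains at least $q$ indices larger than $\ell$. Hence $q\,e_{k+1}\le\tau e_k$, which is \eqref{eq:GS}.

A feasible $z$ satisfies $\lambda_iz_i\le\sqrt{x\lambda_iz_i}$. By Cauchy--Schwarz,
\[
\sum_i\lambda_iz_i\le\ell x+\sum_{i>\ell}\sqrt{x\lambda_iz_i}
\le\ell x+\sqrt{x\tau\beta}\le\frac{\tau}{q}\bigl(\ell+\sqrt{q\beta}\bigr).
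\]
Theorem~\ref{thm:bounds} and Proposition~\ref{prop:Phi} now give the upper bound when $\mu=\sqrt{q\beta}$. When $\mu=q$, use $\Psi_{\max}\le\Psi_{\summ}$ and $x\le\tau/q$.

For the lower bound, let $b=\lfloor\mu\rfloor$. Since $\mu\ge1$, we have $\mu/2\le b\le q$. Take the nonzero part of the spectrum to be
\[
\underbrace{\Lambda,\dots,\Lambda}_{\ell},\quad
\underbrace{q/b,\dots,q/b}_{b},\quad
\underbrace{1,\dots,1}_{2q-1-b},
\]
with $\Lambda$ large. The rank is $k+q$, and $\tau<3q$.

As $\Lambda\to\infty$, the ratio $x$ tends to $\bar e_q/\bar e_{q-1}$, where the bars refer to the last $2q-1$ values in this list. Any $q$ of these values have sum at least $q$. Counting monomials gives $q\,\bar e_q\ge q\,\bar e_{q-1}$, so the limit is at least $1$.

Fix $0<\eta<1$. Put $z_i=\eta/\lambda_i$ for $i\le\ell+b$, and $z_i=0$ otherwise. Then $\sum_iz_i=\eta(\ell/\Lambda+b^2/q)$ and $b^2/q\le\beta$. For large $\Lambda$ we have $x\ge\eta$ and $z$ is feasible, so $\Phi\ge\eta(\ell+b)$. Proposition~\ref{prop:Phi} gives
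\[
\Psi_{\max}\ge\eta\bigl(k+1+\tfrac18k\theta(\ell+\mu)\bigr)\ge\frac{\eta\,q\,\Gamma}{8}\ge\frac{\eta\,\Gamma}{24}\,\tau .
\]
Apply Theorem~\ref{thm:sharp} and let $\eta\to1$.
\end{proof}

For example, fix $\ell$, let $m,n>2k$, and take $r=\lfloor(m+k)/2\rfloor$. Then $\theta\ge1/2$ and $\beta\le2$, so the worst-case factor has order $\sqrt k$. Inequalities \eqref{eq:dHH} and \eqref{eq:GS} give order $k$. For Haar-distributed left singular vectors the average factor is bounded, by Proposition~\ref{prop:haar}.

\begin{corollary}[Decaying singular values]\label{cor:decay}
\leavevmode
\begin{enumerate}
\item[(a)] If $\lambda_i=\gamma^i$ for $i\le\rho$, where $0<\gamma<1$, then $\Psi_{\max}\ge\frac14(1-\gamma)^2\,\Psi_{\summ}$.
\item[(b)] If $\lambda_i=i^{-\alpha}$ for $i\le\rho$, where $\alpha>1$ and $\rho>2k$, then
\[
\frac{\Psi_{\max}}{\|M-M_k\|_F^2}\asymp1+\theta\min\bigl\{k,(\beta k^\alpha)^{1/(\alpha+1)}\bigr\},
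\qquad
\frac{\Psi_{\summ}}{\|M-M_k\|_F^2}\asymp1+\theta k,
\]
with constants depending only on $\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By \eqref{eq:GS} with $\ell=k$, we have $x\le\gamma^{k+1}/(1-\gamma)$. The numbers $z_i=(1-\gamma)^2x/\lambda_i$ for $i\le k+1$ therefore have sum at most $1$. Extended by zeros, they are feasible. Hence $\Phi\ge(1-\gamma)^2(k+1)x$, and Proposition~\ref{prop:Phi} applies.

(b) By \eqref{eq:sum}, $(k+1)x\ge\|M-M_k\|_F^2\asymp k^{1-\alpha}$. Together with \eqref{eq:GS} for $\ell=\lceil k/2\rceil$, this gives $x\asymp k^{-\alpha}$. The estimate for $\Psi_{\summ}$ follows.

Let $B\ge1$ be the minimum in the statement, and let $b=\lfloor B\rfloor$. If $B=k$, the upper estimate follows from $\Psi_{\max}\le\Psi_{\summ}$. Otherwise $\beta B^{-\alpha}=Bk^{-\alpha}$, and
\[
\Phi\le bx+\beta\lambda_{b+1}\le Bx+Bk^{-\alpha}.
\]
For the lower estimate, put $c=\min\{1,xk^\alpha\}\asymp1$. Take $z_i=c\,(i/k)^\alpha$ for $i\le b$, and $z_i=0$ otherwise. This is feasible because $b\le k$ and $b^{\alpha+1}k^{-\alpha}\le\beta$. Hence $\Phi\ge cbk^{-\alpha}$. Now use Proposition~\ref{prop:Phi}.
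\end{proof}

Thus \eqref{eq:dHH} has the correct order for geometric decay at a fixed rate. For algebraic decay, with $\theta$ bounded away from $0$ and $1$, it is too large by a factor of order $k^{1/(\alpha+1)}$.

\subsection{Fixed columns and least squares}

The same argument applies when only the rows are sampled. Here $\lambda$ denotes the spectrum of the residual, whose rank is unrestricted.

\begin{corollary}[Several right-hand sides]\label{cor:ls}
Let $C\in\R^{m\times k}$ have full column rank, let $M\in\R^{m\times n}$, and let $k\le r<m$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of $(\Id-CC^+)M$, padded with zeros. If $I\in\Sub_r(m)$ has probability proportional to $\det(C_I^\top C_I)$, then
\[
\E\,\|M-CC_I^+M_I\|_F^2\le\sum_{i=1}^{m-k}\left(1+k\,\frac{\binom{m-k-i}{r-k}}{\binom{m-k}{r-k}}\right)\lambda_i .
\]
The right-hand side is the supremum of the left-hand side over all pairs $(C,M)$ with these dimensions and these residual singular values.
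\end{corollary}

\begin{proof}
Replacing $M$ by $(\Id-CC^+)M$ leaves the error unchanged, so assume $C^\top M=0$. Choose $U$ so that its last $k$ columns span the range of $C$. The right-hand side of \eqref{eq:fixedC} is then $\det(C^\top C)$ if $T\subset[m-k]$, and zero otherwise. Hence Proposition~\ref{prop:average} holds for row sampling alone, with $T$ uniform in $\Sub_s(m-k)$.

Now $\beta\,\E\summ(\lambda_T)=\|M\|_F^2$. The proofs of Proposition~\ref{prop:exact} and Theorem~\ref{thm:bounds} give
\[
\E\,\|M-CC_I^+M_I\|_F^2=\|M\|_F^2+\theta\beta\,\E_{r+1}D_K\le\|M\|_F^2+k\theta\beta\,\E\max(\lambda_T).
\]
The smallest element of $T$ equals $i$ with probability $\binom{m-k-i}{s-1}/\binom{m-k}{s}$, and $\theta\beta=\binom{m-k}{s}/\binom{m-k}{s-1}$. This proves the inequality.

For sharpness, take $\Omega$ in case (A), $M=\exp(\Omega)\Sigma$, and $C=\exp(\Omega)_{:,J}$ with $J=\{m-k+1,\dots,m\}$. Then $C^\top M=0$. In the limit, $K=J\cup T$ with $T$ uniform in $\Sub_s(m-k)$. The matrix $Z=C_TC_J^{-1}$ equals $\Omega_{T,J}+O(\varepsilon^{4m})$. The computation of the limiting directions in Theorem~\ref{thm:sharp} therefore gives $D_K\to k\max(\lambda_T)$.
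\end{proof}

The coefficient of $\lambda_1$ is the factor $1+k\theta$ of \cite{RBS}. Applying their bound column by column gives this coefficient to every $\lambda_i$. In the sharp bound, the coefficient of $\lambda_i$ is at most $1+k\theta^{\,i}$.

\end{document}
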